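\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{claim}{Claim}
\newtheorem{proposition}[claim]{Proposition}
\def\RR{\mathbb{R}}
\def\calR{\mathcal{R}}

\title{LinCDE Splits: Improvement Approximation via a Slope Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a split is the basic operation of a likelihood-based tree, and
refitting the model at every candidate is usually too expensive. The
conditional density estimator LinCDE of Gao and Hastie rests on the fact that
the log-likelihood improvement of a split is a quadratic form plus a cubic
remainder. We give a short proof of this result. Along any ray from the
parent's fit, the slope of a child's log-likelihood lies between two straight
lines, and the improvement therefore lies between the areas of two triangles.
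The argument never involves the children's estimators, and it covers trees and
boosting alike, with explicit constants.
\end{abstract}

\section{Introduction}

A tree adapts a statistical model to the covariates by repeatedly dividing a
region in two. The natural score for a division is the increase in the
maximized log-likelihood. For a Gaussian mean, this score is a weighted squared
difference of two averages. For a richer exponential family, it requires two
numerical optimizations per candidate. The method LinCDE of
\citet{gao2021lincde} is practical because the score is still a quadratic form
in a difference of averages, up to a cubic error. They establish this
\emph{improvement approximation} for trees (their Proposition~2) and for
boosting (their Proposition~5). Their paper labels no statement a theorem. We
take this pair as its main result, since both splitting algorithms and their
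running times depend on it.

Two obstacles make the existing proof long. First, the children's estimators
are defined only implicitly, so an expansion in terms of them has to be
converted back into one in terms of the data. Second, in boosting each
observation has its own offset, so each child has its own curvature and the
conversion has to be redone.

In this paper, we avoid the children's estimators altogether. We move away from
the parent's fit along a ray, with distance measured in the norm given by the
negative Hessian. A child's average log-likelihood starts with slope at most
$\nu$, the length of its standardized score, and the slope falls at a rate
close to one. Once the slope reaches zero, concavity forbids any further gain.
The best possible gain is thus close to $\nu^2/2$, the area of a triangle.

The argument has a few advantages besides its length. Its only tools are the
Cauchy--Schwarz inequality and integration in one variable. It does not assume
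that the children's maximizers exist or lie near the parent's. It also bounds
the relative error, with constants that do not depend on the split or on the
sample size.

Section~\ref{sec:background} fixes the notation and reviews earlier arguments.
The result is then reached in three stages:
\begin{itemize}
\item Section~\ref{sec:slope} bounds the gain of a single concave function.
\item Section~\ref{sec:trees} applies the bound to LinCDE trees.
\item Section~\ref{sec:boosting} applies it to LinCDE boosting.
\end{itemize}
Section~\ref{sec:large} treats children that differ widely, and
Section~\ref{sec:discussion} offers closing remarks. Complete proofs are in
Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

We first define the improvement of a split, and then describe the known ways of
approximating it.

\subsection{Problem Formulation}

Let $\kappa(y)$ be a carrying density and $z(y)\in\RR^k$ a vector of sufficient
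statistics. Consider the densities
\[
\kappa(y)e^{z(y)^\top\beta-\psi(\beta)},\qquad
\psi(\beta)=\log\int\kappa(y)e^{z(y)^\top\beta}\,m(dy).
\]
Here $m$ is Lebesgue measure or, under Lindsey's discretization, a measure with
equal masses at finitely many bin midpoints. Let $\Theta$ be the interior of
$\{\psi<\infty\}$. We use three textbook facts
\citep[chaps.~1--2]{brown1986}: the function $\psi:\RR^k\to(-\infty,\infty]$ is
convex; it is infinitely differentiable on $\Theta$; and for $\beta\in\Theta$,
$\nabla^2\psi(\beta)$ is the covariance matrix of $z(Y)$ under the parameter
$\beta$.

The data are pairs $(x_i,y_i)$ with $\kappa(y_i)>0$. Given $\lambda\ge0$ and a
positive semidefinite matrix $\Omega$, the objective in a region $\calR$ is
\begin{equation}\label{eq:objective}
\ell(\calR;\beta)=\sum_{x_i\in\calR}\Big(\log\kappa(y_i)
+z(y_i)^\top(b_i+\beta)-\psi(b_i+\beta)-\lambda\beta^\top\Omega\beta\Big).
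\end{equation}
For a single tree, the offsets $b_i$ are zero. For boosting, $b_i$ is the
current natural parameter at $x_i$ and $\beta$ is the update; Gao and Hastie
write these as $\beta^t(x_i)$ and $\gamma$. Let $\hat\beta$ maximize
$\ell(\calR;\cdot)$. The approximation is stated in terms of
$\nabla^2\psi(b_i+\hat\beta)$, so it presupposes $b_i+\hat\beta\in\Theta$ for
$x_i\in\calR$.

A split $s$ divides the $n$ observations of $\calR$ between children $\calR_L$
and $\calR_R$, with sizes $n_L,n_R>0$ and proportions $p_a=n_a/n$. Its
improvement is
\[
\Delta\ell(\calR,s)=\sup_\beta\ell(\calR_L;\beta)+\sup_\beta\ell(\calR_R;\beta)
-\ell(\calR;\hat\beta).
\]
Since the objective is a sum over observations,
\begin{equation}\label{eq:additive}
\frac1n\Delta\ell(\calR,s)=\sum_{a\in\{L,R\}}p_a\big(\sup F_a-F_a(0)\big),
\qquad F_a(h):=\frac1{n_a}\ell(\calR_a;\hat\beta+h).
\end{equation}
Each $F_a$ is concave. Throughout, $\|\cdot\|$ denotes the Euclidean norm or
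the associated operator norm.

\subsection{Literature}

The original proof works with the children's estimators.
\citet{gao2021lincde} substitute the score equations into the improvement,
expand both $\psi$ and $\nabla\psi$, and then invert the linearized score
equations. The calculation is carried out once for trees and again for
boosting. Its errors are powers of the distances between the children's
estimators and the parent's. Turning them into powers of observed differences
requires those distances to be small, a point that is left implicit.

A second approach uses convex conjugates. The connection between exponential
families and Bregman divergences \citep{banerjee2005} expresses the gain of a
split as a weighted sum of divergences between the children's means and the
parent's \citep{bourel2026}. One could obtain the tree result by expanding the
conjugate of $\psi(\beta)+\lambda\beta^\top\Omega\beta$. The work then lies in
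showing that the conjugate is smooth and in identifying its Hessian, which is
done with the inverse function theorem. In boosting the conjugate changes from
child to child, so that theorem is needed with uniform constants.

A third approach localizes the optimizer by convexity and then expands the
objective near it \citep{hjort1993}. The closest work to ours is
\citet{spokoiny2025}. His Theorem~3.2 confines the optimizer of a perturbed
problem to an ellipsoid, by showing that slopes along rays change sign. His
Theorems~3.3 and~3.4 then bound the optimal value by solving auxiliary
quadratic and cubic problems on that ellipsoid.

Finally, integrating a curvature bound along a line is familiar from the
analysis of Newton's method; see \citet[sec.~9.6.3]{boyd2004} and
\citet{bach2010}. Those arguments assume a global inequality between the third
and second derivatives, which is not among our hypotheses.

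Our proof borrows from the last two approaches. Claim~\ref{claim:slope} below
is a variant of Spokoiny's bounds, and we do not claim it as a new inequality.
The simplification is that the slope bound used for localization, once
integrated, already gives the optimal value to the required accuracy. No
separate expansion stage, conjugate function, or inversion of score equations
remains.

\section{The Slope Bound}\label{sec:slope}

By \eqref{eq:additive}, it is enough to know how far a concave function can
rise above its value at the origin. This section answers that question.

\begin{claim}\label{claim:slope}
Let $F:\RR^k\to[-\infty,\infty)$ be concave, and twice continuously
differentiable on a neighborhood of the ball $\|h\|\le\rho$. Put
$g=\nabla F(0)$ and $H=-\nabla^2F(0)$. Suppose that $\rho,\mu,M>0$ satisfy
\begin{equation}\label{eq:conditions}
H\succeq\mu I,\qquad \|\nabla^2F(h)+H\|\le M\|h\|\quad\text{for }\|h\|\le\rho .
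\end{equation}
If $\|g\|\le\delta:=\min\{\mu\rho/2,\ \mu^2/(4M)\}$, then with
$Q=g^\top H^{-1}g/2$ and $\varepsilon=2M\|g\|/\mu^2\le1/2$,
\begin{equation}\label{eq:sandwich}
\frac{Q}{1+\varepsilon}\le\sup F-F(0)\le\frac{Q}{1-\varepsilon}.
\end{equation}
In particular, $|\sup F-F(0)-Q|\le2M\|g\|^3/\mu^3$.
\end{claim}

The two bounds in \eqref{eq:sandwich} are the areas of the triangles under the
lines $t\mapsto\nu-(1\pm\varepsilon)t$, where $\nu=\sqrt{2Q}$. Outside the ball
we use only concavity. This matters because $\psi$ may be infinite there, as it
is for $z(y)=(y,y^2)^\top$ with a Gaussian carrier.

\section{LinCDE Trees}\label{sec:trees}

In this section the offsets are zero. Write $\bar z$, $\bar z_L$, $\bar z_R$
for the averages of $z(y_i)$ in the parent and in the two children.

\begin{proposition}[Improvement approximation for trees]\label{prop:trees}
Suppose that $H=\nabla^2\psi(\hat\beta)+2\lambda\Omega$ is invertible, and
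define
\[
Q_s=\frac{n_Ln_R}{2n^2}(\bar z_L-\bar z_R)^\top H^{-1}(\bar z_L-\bar z_R),
\qquad \eta_s=\max_{a\in\{L,R\}}\|\bar z_a-\bar z\|.
\]
There are constants $\delta,c,C>0$ with $c\delta\le1/2$, depending only on
$\psi$, $\lambda\Omega$ and $\hat\beta$, such that every split with
$\eta_s\le\delta$ satisfies
\begin{equation}\label{eq:cubic}
\Big|\frac1n\Delta\ell(\calR,s)-Q_s\Big|
\le C\big(\|\bar z_L-\bar z\|^3+\|\bar z_R-\bar z\|^3\big)
\end{equation}
and
\begin{equation}\label{eq:relative}
\frac{Q_s}{1+c\eta_s}\le\frac1n\Delta\ell(\calR,s)\le\frac{Q_s}{1-c\eta_s}.
\end{equation}
\end{proposition}

Inequality \eqref{eq:cubic} is Proposition~2 of \citet{gao2021lincde}, with the
meaning of its $O(\cdot)$ term written out. Inequality \eqref{eq:relative} adds
a guarantee for the greedy choice. If every candidate has
$\eta_s\le\eta\le\delta$, the maximizer of $Q_s$ attains at least a fraction
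$(1-c\eta)/(1+c\eta)$ of the best true improvement.

\section{LinCDE Boosting}\label{sec:boosting}

We now allow arbitrary offsets. The two children have different Hessians, but
this costs nothing, because \eqref{eq:additive} treats them separately. For
$a\in\{L,R\}$, define
\[
\bar r_a=\frac1{n_a}\sum_{x_i\in\calR_a}\big(z(y_i)-\nabla\psi(b_i+\hat\beta)\big),
\qquad
H_a=\frac1{n_a}\sum_{x_i\in\calR_a}\nabla^2\psi(b_i+\hat\beta)+2\lambda\Omega,
\]
and let $\bar r=p_L\bar r_L+p_R\bar r_R$. As in the proof of Gao and Hastie,
the residuals in both children are evaluated at the parent's update.

\begin{proposition}[Improvement approximation for boosting]\label{prop:boosting}
Suppose that $H_L$ and $H_R$ are invertible, and define
\[
Q_s=\frac{n_Ln_R}{2n^2}(\bar r_L-\bar r_R)^\top
\big(p_RH_L^{-1}+p_LH_R^{-1}\big)(\bar r_L-\bar r_R),
\qquad \eta_s=\max_{a\in\{L,R\}}\|\bar r_a-\bar r\|.
\]
Let $K\subset\Theta$ be any compact set containing the points $b_i+\hat\beta$,
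$x_i\in\calR$. There are constants $\delta,c,C>0$ with $c\delta\le1/2$,
depending only on $\psi$, $\lambda\Omega$ and $K$, such that every split with
$\eta_s\le\delta$ satisfies \eqref{eq:relative} and
\begin{equation}\label{eq:cubic2}
\Big|\frac1n\Delta\ell(\calR,s)-Q_s\Big|
\le C\big(\|\bar r_L-\bar r\|^3+\|\bar r_R-\bar r\|^3\big).
\end{equation}
\end{proposition}

The case $\lambda=0$ of \eqref{eq:cubic2} is Proposition~5 of
\citet{gao2021lincde}; their matrix $\Psi_s^t$ is $p_RH_L^{-1}+p_LH_R^{-1}$.

\section{Dissimilar Children}\label{sec:large}

The original statements are expansions as $\eta_s\to0$. This section shows that
they must be read in this way in general, and that the restriction
$\eta_s\le\delta$ disappears after discretization.

Take a standard Gaussian carrier, $z(y)=(y,y^2)^\top$, zero offsets and
$\lambda=0$. For $0<w<1$, let the left child contain the two responses
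$\pm\sqrt{1-w}$ and the right child the two responses $\pm\sqrt{1+w}$. Then
$\hat\beta=0$ and $\eta_s=w$, while
\[
\frac1n\Delta\ell(\calR,s)=-\frac14\log(1-w^2),\qquad Q_s=\frac{w^2}{4}.
\]
The remainder diverges as $w\to1$, although the parent's fit is fixed and
$\eta_s<1$. In the discretized model, which is the one LinCDE fits, the
likelihood is bounded above and this cannot happen.

\begin{claim}\label{claim:bins}
Suppose that $m$ and the responses are supported on finitely many midpoints, at
each of which $\kappa>0$. Then \eqref{eq:cubic} and \eqref{eq:cubic2} hold
without the restriction $\eta_s\le\delta$, for a larger $C$ that depends only
on the model and the parent's fit.
\end{claim}

\section{Discussion}\label{sec:discussion}

We have derived both improvement approximations for LinCDE by integrating one
slope inequality. The proof is short because a split is scored by the values of
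the children's maxima, and these values can be bounded without finding where
the maxima occur.

Nothing in the argument uses the dimension of $y$ or the spline form of $z(y)$,
so it applies to multivariate responses as it stands. One question that it
leaves open is why the quadratic form also ranks very dissimilar children well,
as Gao and Hastie observe empirically. The constant in Claim~\ref{claim:bins}
is too crude to explain this.

\appendix

\section{Proofs}\label{sec:proofs}

This appendix proves the four statements in order.
Proposition~\ref{prop:trees} needs only the first two subsections.

\subsection{Proof of Claim~\ref{claim:slope}}

\begin{proof}
Put $\nu=\sqrt{2Q}\le\|g\|/\sqrt\mu$. Fix $e$ with $e^\top He=1$, and let
$\varphi(t)=F(te)-F(0)$. Then $\|e\|\le1/\sqrt\mu$, and
$\varphi'(0)=g^\top e\le\nu$ by the Cauchy--Schwarz inequality. For
$0\le t\le2\nu$ we have $\|te\|\le2\|g\|/\mu\le\rho$, so \eqref{eq:conditions}
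gives $|\varphi''(t)+1|\le M\|te\|\,\|e\|^2\le\varepsilon$. Hence
\begin{equation}\label{eq:slope}
g^\top e-(1+\varepsilon)t\le\varphi'(t)\le\nu-(1-\varepsilon)t,
\qquad 0\le t\le2\nu .
\end{equation}
The right side reaches zero at $\tau=\nu/(1-\varepsilon)\le2\nu$, and the
concave function $\varphi$ cannot increase after $\tau$. Therefore
\[
\sup_{t\ge0}\varphi(t)\le\int_0^\tau\big(\nu-(1-\varepsilon)t\big)\,dt
=\frac{Q}{1-\varepsilon}.
\]
These rays cover $\RR^k$, which proves the upper bound. The lower bound is
trivial if $\nu=0$. Otherwise take $e=H^{-1}g/\nu$, so that $g^\top e=\nu$.
Integrating the left side of \eqref{eq:slope} up to $\nu/(1+\varepsilon)$ gives
$Q/(1+\varepsilon)$.

Finally, \eqref{eq:sandwich} bounds $|\sup F-F(0)-Q|$ by $2\varepsilon Q$, and
$Q\le\|g\|^2/(2\mu)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trees}}

\begin{proof}
For either child of any split,
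$-\nabla^2F_a(h)=\nabla^2\psi(\hat\beta+h)+2\lambda\Omega$. This matrix is a
smooth function of $h$ near zero. At zero it equals $H$, which is positive
semidefinite and invertible. Thus \eqref{eq:conditions} holds with $\rho,\mu,M$
depending only on $\psi$, $\lambda\Omega$ and $\hat\beta$.

Optimality of $\hat\beta$ gives
$\bar z=\nabla\psi(\hat\beta)+2\lambda\Omega\hat\beta$, so
$g_a:=\nabla F_a(0)=\bar z_a-\bar z$. With $d=\bar z_L-\bar z_R$, we have
$g_L=p_Rd$ and $g_R=-p_Ld$, whence
\[
\sum_a\frac{p_a}2\,g_a^\top H^{-1}g_a=\frac{p_Lp_R}2\,d^\top H^{-1}d=Q_s .
\]
Applying Claim~\ref{claim:slope} to both terms of \eqref{eq:additive} proves
\eqref{eq:cubic} and \eqref{eq:relative}, with $\delta$ as in the claim,
$c=2M/\mu^2$ and $C=2M/\mu^3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:boosting}}

\begin{proof}
For $\theta\in\Theta$, let $J(\theta)=\nabla^2\psi(\theta)+2\lambda\Omega$. By
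the covariance formula, $v^\top J(\theta)v=0$ exactly when $v^\top z(y)$ is
constant $\kappa\,dm$-almost everywhere and $\lambda v^\top\Omega v=0$. This
condition does not involve $\theta$. Since $H_L$ is an invertible average of
such matrices, every $J(\theta)$ is positive definite. By smoothness and
compactness there are $\rho,\mu,M>0$ such that, for $\theta\in K$ and
$\|h\|\le\rho$,
\[
\theta+h\in\Theta,\qquad J(\theta)\succeq\mu I,\qquad
\|J(\theta+h)-J(\theta)\|\le M\|h\|.
\]
Averaging over $\theta=b_i+\hat\beta$, $x_i\in\calR_a$, gives
\eqref{eq:conditions} for $F_a$, with $H=H_a$.

Optimality of $\hat\beta$ gives $\bar r=2\lambda\Omega\hat\beta$, so
$g_a:=\nabla F_a(0)=\bar r_a-\bar r$. With $d=\bar r_L-\bar r_R$, we again have
$g_L=p_Rd$ and $g_R=-p_Ld$, whence
\[
\sum_a\frac{p_a}2\,g_a^\top H_a^{-1}g_a
=\frac{p_Lp_R}2\,d^\top\big(p_RH_L^{-1}+p_LH_R^{-1}\big)d=Q_s .
\]
Claim~\ref{claim:slope} and \eqref{eq:additive} complete the proof, with the
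same expressions for $\delta$, $c$ and $C$.
\end{proof}

\subsection{Proof of Claim~\ref{claim:bins}}

\begin{proof}
Let $\pi_0>0$ be the smallest bin probability under any of the parameters
$b_i+\hat\beta$, $x_i\in\calR$. Probabilities are at most one and the penalty
is non-negative, so
\[
0\le\sup F_a-F_a(0)\le A:=-\log\pi_0+\lambda\hat\beta^\top\Omega\hat\beta .
\]
A child with $\|g_a\|\le\delta$ is covered by Claim~\ref{claim:slope}. For a
child with $\|g_a\|>\delta$,
\[
\Big|\sup F_a-F_a(0)-\frac12g_a^\top H_a^{-1}g_a\Big|
\le A+\frac{\|g_a\|^2}{2\mu}
\le\Big(\frac A{\delta^3}+\frac1{2\mu\delta}\Big)\|g_a\|^3 ,
\]
where $H_a=H$ for trees. Now use \eqref{eq:additive}.
\end{proof}

\end{document}
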